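# Deterministic Sketching Operators of Almost Optimal Size for Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform guarantees for compressive mixture modeling rely on random frequencies, assume separated components, and require a sketch of size about $k^2d$ for $k$ components in dimension $d$. We give a deterministic polynomial-time construction of $(kd)^{1+o(1)}$ frequencies. In a suitable norm, their unweighted Fourier sketch preserves the Wasserstein distance between all mixtures of $k$ Diracs, up to a factor $(kd)^{o(1)}$ and a prescribed additive resolution. For separated mixtures the additive term disappears, which gives the lower restricted isometry property of compressive learning with almost optimal size and constant. The proof constructs lossless condensers that are linear over the reals and have almost linearly many seeds in $d$.

## 1. Introduction

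Compressive learning replaces a dataset by a short vector of generalized moments, from which a model is then fitted (Keriven et al., 2017; Gribonval et al., 2021a,b). For mixture models these moments are Fourier features (Rahimi and Recht, 2007). Frequencies $\omega_1,\dots,\omega_m\in\mathbb R^d$ define a feature map and a sketching operator,
$$
\Phi(x)=\frac1{\sqrt m}\big(e^{i\langle\omega_j,x\rangle}\big)_{j\le m},\qquad \mathcal A\nu=\int\Phi\,d\nu. \tag{1}
$$

The usual analysis draws the frequencies at random. It proves a Restricted Isometry Property (RIP) for the maximum mean discrepancy (MMD) of a kernel $\kappa$:
$$
(1-\delta)\|\pi-\pi'\|_\kappa^2\le\|\mathcal A\pi-\mathcal A\pi'\|_2^2\le(1+\delta)\|\pi-\pi'\|_\kappa^2 \tag{2}
$$
for all separated $k$-mixtures $\pi,\pi'$. Gribonval et al. (2021b) established (2) with $m$ of order $k^2d$, up to logarithms, using weighted features. Belhadji and Gribonval (2024) removed the weights and ended with two questions. Can the size $kd$ observed in experiments be justified? Can deterministic frequencies have the guarantees of random ones?

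Answering both questions in the form (2) would produce explicit Euclidean RIP matrices with sparsity almost linear in the number $m$ of rows. The recent construction of Kümmerle and Mixon (2026) reaches sparsity $m^{2/3-o(1)}$. Learning guarantees, however, use only two consequences of (2). One is an upper bound that controls the modeling error. The other is a *lower* RIP (LRIP) for a metric attached to the task. For clustering in the unit ball, this LRIP follows from
$$
W_1(\pi,\pi')\le C_{\mathcal A}\|\mathcal A\pi-\mathcal A\pi'\|_2, \tag{3}
$$
where $W_1$ is the Wasserstein distance.

We answer both questions for these learning guarantees. Let the resolution $\eta$ be at least inverse quasi-polynomial in $kd$. We construct $m\le kd\,\Gamma$ explicit frequencies, with $\Gamma=(kd)^{o(1)}$, such that:

- inequality (3) holds for all $2\eta$-separated $k$-mixtures with $C_{\mathcal A}=\Gamma\sqrt k$, and both the size and the constant are optimal up to a factor $O(\Gamma)$;
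- for a suitable norm on sketches, $\mathcal A$ preserves $W_1$ between *all* mixtures of $k$ Diracs, up to the factor $\Gamma$ and an additive error $2\eta$;
- the sketch of *every* distribution on the ball determines a $k$-medians solution whose risk is at most $2\Gamma+1$ times the optimum, plus $2\eta$.

**Related work.** Off-the-grid recovery of a fixed measure from random frequencies is studied by Huang and Kakade (2015) and by Poon et al. (2023). The latter obtain a size almost linear in $k$ and polynomial in $d$. Randomized sketches for the earth mover's distance and $k$-medians were given by Indyk and Price (2011) and Backurs et al. (2016). Deterministic features based on quadrature (Dao et al., 2017) target kernel approximation. On a cyclic grid, the deterministic method of Iwen (2010) uses about $k^2$ samples.

The closest predecessor is the deterministic sparse Walsh–Hadamard transform of Cheraghchi and Indyk (2017). It combines lossless condensers that are linear over $\mathbb F_2$ with the $\ell_1$ form of the RIP (Berinde et al., 2008). Its cost is almost linear in $k$ and polynomial in the dimension. We need condensers that are linear over $\mathbb R$, respect Euclidean distances, and have only $d\,(kd)^{o(1)}$ seeds.

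We build them from the prediction method of Nisan and Wigderson (1994) and Trevisan (2001). A first family reduces the dimension in many small steps. Following Ta-Shma, Umans and Zuckerman (2007), each step outputs the tables used by a predictor. Our steps are tuned so that the number of seeds almost equals the factor gained in dimension. A second family maps the reduced space to a torus with about $k$ cells, using the weak designs of Raz, Reingold and Vadhan (2002). Local first-order approximation then turns these maps into a Fourier sketch.

Section 2 collects definitions and known results. Section 3 presents the construction and its guarantees, and Section 4 discusses their limits. The main proofs are in Appendix A.

## 2. Main tools

We write $|\cdot|$ for the Euclidean norm and $\Theta$ for the closed unit ball of $\mathbb R^d$. The sup-norm distance from a vector $\theta$ to the integer lattice is $\|\theta\|_{\mathbb T}$. Logarithms are natural unless indicated otherwise. Lists may contain repetitions, and a random element of a list is uniform.

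### 2.1 Norms on measures and on sketches

For a real function $g$, let $\|g\|_{\rm BL}=\max(\sup|g|,\operatorname{Lip}g)$. For a finite signed measure $\nu$, let
$$
\|\nu\|_{[r]}=\sup\Big\{\int g\,d\nu:\ \sup|g|\le r,\ \operatorname{Lip}g\le1\Big\},\qquad \|\nu\|_{\rm BL}=\|\nu\|_{[1]}.
$$
Its total variation is $\|\nu\|_{\rm TV}$. For probability measures on $\Theta$ we have $\|\pi-\pi'\|_{\rm BL}=W_1(\pi,\pi')$. A bounded Lipschitz function on a subset extends to the whole space with the same two bounds, by McShane's extension followed by truncation.

Given $k$ and a feature map (1), define a norm on the real vector space $\mathbb C^m$ by
$$
\|y\|_\star=\sup\big\{\operatorname{Re}c^\top y:\ \|c\|_2\le\sqrt k,\ \|\operatorname{Re}c^\top\Phi\|_{\rm BL}\le1\big\}.
$$
For every $y$ and every finite signed measure $\nu$, the definition gives
$$
\|y\|_\star\le\sqrt k\,\|y\|_2,\qquad \|\mathcal A\nu\|_\star\le\|\nu\|_{\rm BL}. \tag{4}
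$$

Suppose that the frequencies of $\Phi$ are the concatenation of $D$ lists of equal length, with feature maps $\Phi_\sigma$. For vectors $c_\sigma$, the choice $c=D^{-1/2}(c_\sigma)_\sigma$ gives
$$
c^\top\Phi=\mathbb E_\sigma\, c_\sigma^\top\Phi_\sigma,\qquad \|c\|_2^2=\mathbb E_\sigma\|c_\sigma\|_2^2. \tag{5}
$$

### 2.2 Mixture models and dipoles

Let $\mathfrak G_k$ be the set of probability measures on $\Theta$ with at most $k$ atoms. Let $\mathfrak G_{k,\eta}\subset\mathfrak G_k$ consist of those whose distinct atoms are at least $2\eta$ apart.

We use the dipole decomposition of Gribonval et al. (2021b). For $\pi,\pi'\in\mathfrak G_{k,\eta}$, pair an atom of $\pi$ with an atom of $\pi'$ when their distance is less than $\eta$. Each atom has at most one partner, so
$$
\pi-\pi'=\sum_i\varsigma_i\big(\alpha_i\delta_{x_i}-\beta_i\delta_{x_i'}\big),\qquad \varsigma_i=\pm1,\quad \alpha_i\ge\beta_i\ge0,\quad |x_i-x_i'|<\eta. \tag{6}
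$$
Points from different terms are at least $\eta$ apart. For an unpaired atom we set $\beta_i=0$ and $x_i'=x_i$.

### 2.3 Explicit combinatorial objects

The following objects can be constructed deterministically in time polynomial in their size.

**(F1) Euclidean sections** (Guruswami, Lee and Razborov, 2010, Theorem 1.1). For large $\ell$ there are vectors $v_u\in\mathbb R^{2^{\ell-1}}$, $u\in\{0,1\}^\ell$, such that for every $z$,
$$
\mathbb E_u\langle v_u,z\rangle^2=|z|^2,\qquad \mathbb E_u|\langle v_u,z\rangle|\ge(\log\ell)^{-O(\log\ell)}|z|.
$$

**(F2) Four-wise independence** (Alon, Babai and Itai, 1986). There is a list of vectors in $\{-1,1\}^n$ with uniform four-wise independent coordinates. Its length is a power of two and is $O(n^2)$.

**(F3) Expanders** (Gabber and Galil, 1981, after taking a fixed power). On any square number of vertices there is a regular multigraph of bounded degree whose nontrivial normalized eigenvalues have modulus at most $1/100$.

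### 2.4 Existing results and their limitations

Gribonval et al. (2021b, Theorem 3.1) prove (2) on $\mathfrak G_{k,\eta}$ for a number of random frequencies of order $k^2d\log^2(ek)\log(kd/\eta)$. They deduce an LRIP for $k$-means and $k$-medians with constant $O(\sqrt k)$. In their excess risk bound for $k$-medians, the optimal risk is multiplied by a factor of order $\sqrt{k\log(ek)}/\eta$.

Belhadji and Gribonval (2024) obtain the same dependence on $k$ and $d$ without weights. They also give deterministic sufficient conditions for (2), which they verify for random frequencies. These conditions require coherence of order $1/k$, which is the source of the factor $k^2$. Our construction does not pass through coherence.

## 3. Main results

Fix $k,d\ge1$ and $0<\eta\le1/3$. With $L_0$ a sufficiently large absolute constant, set
$$
L=\max\big\{L_0,\ \log(kd),\ (\log\log(1/\eta))^{100}\big\},\qquad \Gamma=\exp(L^{0.9}).
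$$
Thus $\Gamma=(kd)^{o(1)}$ whenever $\log(1/\eta)$ is at most polylogarithmic in $kd$. The auxiliary parameters are
$$
\lambda=L^{0.01},\quad \tau=\lceil L^{1/7}\rceil,\quad q=2^\tau,\quad B=e^{L^{0.6}},\quad \Gamma_0=e^{L^{0.89}},\quad R=\exp(e^{2\lambda}).
$$
For large $L$, each term of
$$
L\ll e^\lambda\ll q\ll B\ll\Gamma_0\ll\Gamma\ll R \tag{7}
$$
exceeds any fixed power of its predecessor. Likewise, $R$ exceeds any fixed power of $kd/\eta$. We use these comparisons throughout, and all implied constants are absolute.

An object is *explicit* if it can be computed deterministically with $(kd\Gamma)^{O(1)}$ real arithmetic operations, including square roots.

### 3.1 Separating families of linear maps

The next definition is a metric counterpart of a lossless condenser. It allows a few points to be discarded, but requires all remaining distant pairs to stay apart.

**Definition 1.** A list of maps $(F_\sigma)$ from a Euclidean space to a pseudometric space is *$(r,r',\varepsilon)$-separating* if the following holds. For every set $T$ of at most $2k$ points, there is a random subset $T'\subseteq T$, jointly distributed with the uniform seed $\sigma$, such that:

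1. $\mathbb P(x\notin T')\le\varepsilon$ for every $x\in T$;
2. if $x,x'\in T'$ and $|x-x'|\ge r$, then $F_\sigma x$ and $F_\sigma x'$ are at distance at least $r'$.

By the minimax theorem for finite games, it suffices to verify an averaged statement. For every probability $p$ on $T$, one needs sets $T_\sigma$ satisfying item 2 and
$$
\mathbb E_\sigma\,p(T\setminus T_\sigma)\le\varepsilon. \tag{8}
$$
The sketch will use every seed, so randomness appears only in the analysis.

**Proposition 2 (Reducing the dimension).** There are explicit linear maps $P_1,\dots,P_D:\mathbb R^d\to\mathbb R^n$, with $n\le e^\lambda$ and $D\le dB^{O(1)}$, such that $\mathbb E_\sigma|P_\sigma z|^2\le|z|^2$ for every $z$. The list is $(r,r/B,B^{-4})$-separating for every $r>0$.

The proof is in Appendix A.1. The error $B^{-4}$ is much smaller than the contraction factor $1/B$, which will make the discarded points harmless.

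**Proposition 3 (Mapping to a torus).** For $n\le e^\lambda$, there is an explicit list of $\exp(O(L^{0.88}))$ matrices $\Psi_\sigma\in\mathbb R^{n'\times n}$, whose rows have norm at most $2q^3$, with
$$
n'=O(L/\tau),\qquad q^{n'}\le k\,e^{O(L/\tau)}.
$$
On sets of diameter at most $R$, this list is $(2,1/q,q^{-45})$-separating for $\|\cdot\|_{\mathbb T}$.

The proof is in Appendix A.2.

### 3.2 From separating families to frequencies

Let $e_1,\dots,e_n$ be the canonical basis of $\mathbb R^n$, and let $J=\lceil\log_2(\Gamma_0/\eta)\rceil$. Define three lists, with $\sigma$ ranging over all seeds of the relevant family:
$$
\begin{aligned}
\Omega_0&=\big(\zeta+2\pi q^7\Psi_\sigma^\top\mathbf j\ :\ \zeta\in\{0,\pm e_1,\dots,\pm e_n\},\ \mathbf j\in\mathbb Z^{n'},\ \|\mathbf j\|_\infty\le192q\tau\big),\\
\Omega_1&=\big(2^j\omega\ :\ \omega\in\Omega_0,\ 0\le j\le J\big),\\
\Omega&=\big(P_\sigma^\top\omega\ :\ \omega\in\Omega_1\big).
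\end{aligned} \tag{9}
$$
Let $\mathcal A_1$ and $\mathcal A$ be the sketching operators of $\Omega_1$ and $\Omega$, each with its own norm $\|\cdot\|_\star$.

Call a $C^2$ function $g$ *$r$-smooth* if $|g|\le r$, $|\nabla g|\le1$ and $\|\nabla^2g\|_{\rm op}\le1/r$ everywhere.

**Proposition 4 (Smooth test functions).** Let $\mu$ be a signed measure supported on at most $2k$ points of the ball of radius $\sqrt D$ in $\mathbb R^n$. Let $r=2^{-j}$ with $0\le j\le J$. Every $r$-smooth function $g$ satisfies
$$
\int g\,d\mu\le\Gamma_0\|\mathcal A_1\mu\|_\star+q^{-1}\|\mu\|_{[r]}.
$$

The proof is in Appendix A.3.

### 3.3 Results for deterministic sketching

Our main theorem is proved in Appendix A.4.

**Theorem 5.** The list $\Omega$ is explicit. It has $m\le kd\,\Gamma$ frequencies, each of norm at most $\Gamma\sqrt d/\eta$. Its sketching operator has the following properties.

1. Every signed measure $\nu$ supported on at most $2k$ points of $\Theta$ satisfies
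$$
\|\mathcal A\nu\|_\star\le\|\nu\|_{\rm BL}\le\Gamma\|\mathcal A\nu\|_\star+\eta\|\nu\|_{\rm TV}.
$$
2. All $\pi,\pi'\in\mathfrak G_{k,\eta}$ satisfy
$$
W_1(\pi,\pi')\le\Gamma\|\mathcal A\pi-\mathcal A\pi'\|_\star\le\Gamma\sqrt k\,\|\mathcal A\pi-\mathcal A\pi'\|_2.
$$

**The case of a mixture of Diracs.** For centres in $\Theta$, differences of $k$-means or $k$-medians losses are $8$-Lipschitz on $\Theta$. Item 2 therefore gives the LRIP assumed by Gribonval et al. (2021b, Theorem 2.2), with constant $8\Gamma\sqrt k$. Their guarantee for least-squares decoding applies to $\mathcal A$.

Decoding in the norm $\|\cdot\|_\star$ removes the separation constraint.

**Corollary 6.** Let $\pi$ be any probability measure on $\Theta$, with optimal $k$-medians risk $\operatorname{OPT}$. Given $y=\mathcal A\pi+e$, let $\hat\pi$ minimize $\|\mathcal A\pi'-y\|_\star$ over $\pi'\in\mathfrak G_k$. Then
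$$
W_1(\pi,\hat\pi)\le(2\Gamma+1)\operatorname{OPT}+2\Gamma\sqrt k\,\|e\|_2+2\eta.
$$
The $k$-medians risk of the atoms of $\hat\pi$ obeys the same bound.

*Proof.* Choose $\pi^*\in\mathfrak G_k$ with $W_1(\pi,\pi^*)=\operatorname{OPT}$. Minimality and (4) give
$$
\|\mathcal A(\hat\pi-\pi^*)\|_\star\le2\|\mathcal A\pi^*-y\|_\star\le2\operatorname{OPT}+2\sqrt k\,\|e\|_2.
$$
Apply item 1 and the triangle inequality. Finally, any transport of $\pi$ to $\hat\pi$ costs at least the risk of the atoms of $\hat\pi$. ∎

If $y$ is the sketch of $N$ independent samples, then $\mathbb E\|e\|_2\le N^{-1/2}$, because $\|\Phi(x)\|_2=1$.

**The case of a mixture of Gaussians.** Let $\pi_0=\mathcal N(0,s^2I)$ and suppose $\eta\ge\Gamma s\sqrt d$. Convolution with $\pi_0$ multiplies the $j$-th sketch entry by $e^{-s^2|\omega_j|^2/2}\ge1/2$. Hence, for $\pi,\pi'\in\mathfrak G_{k,\eta}$,
$$
W_1(\pi,\pi')\le2\Gamma\sqrt k\,\|\mathcal A(\pi_0*\pi)-\mathcal A(\pi_0*\pi')\|_2.
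$$
For comparison, the polynomial-size random sketches of Gribonval et al. (2021b) are analyzed at separation of order $s\sqrt{d\log k}$.

### 3.4 Lower bounds

Three elementary observations show that Theorem 5 is sharp up to the factor $\Gamma$.

**Proposition 7.** Let $\Phi:\Theta\to\mathbb C^m$ be any continuous feature map with $\|\Phi(x)\|_2\le1$.

1. Suppose the interior of $\Theta$ contains $k$ points at mutual distances greater than $2\eta$. Then (3) on $\mathfrak G_{k,\eta}$ requires $m\ge kd/2$.
2. Suppose $\Theta$ contains $2k$ points at mutual distances at least $1$. Then (3) on $\mathfrak G_{k,\eta}$ requires $C_{\mathcal A}\ge\sqrt k/2$.
3. If $\Phi$ is $C^2$ and $k\ge2$, then (3) fails on $\mathfrak G_k$ for every finite constant.

*Proof.* For item 1, the map $(x_1,\dots,x_k)\mapsto k^{-1}\sum_i\Phi(x_i)$ is a continuous injection from an open subset of $\mathbb R^{kd}$ into $\mathbb R^{2m}$. Invariance of domain gives $2m\ge kd$.

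For item 2, group the points into pairs $(a_i,b_i)$ and let $\nu=k^{-1}\sum_i\pm(\delta_{a_i}-\delta_{b_i})$, with independent uniform signs. This is the difference of two separated mixtures at $W_1$-distance at least $1$, while $\mathbb E\|\mathcal A\nu\|_2^2\le4/k$.

For item 3, the measures $\delta_0$ and $(\delta_z+\delta_{-z})/2$ are at distance $|z|$, while their sketches differ by $O(|z|^2)$. ∎

The necessity of separation in item 3 was already observed by Gribonval et al. (2021b, Section 3).

## 4. Conclusion

A fixed list of $(kd)^{1+o(1)}$ unweighted frequencies supports compressive clustering with almost optimal noise amplification. If an additive resolution is accepted, no separation assumption is needed.

The result has three limits. It does not establish the Euclidean two-sided property (2). It is asymptotic: $\Gamma$ is subpolynomial but unbounded, and $L_0$ is far too large for practical use. Finally, although the frequencies are computed in polynomial time, we give no polynomial-time decoder. Making $\Gamma$ polylogarithmic and decoding these sketches efficiently are natural next steps.

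## Appendix A. Proofs

### A.1 Proof of Proposition 2

Set $\gamma=e^{-\log^2L}$, $s=\lceil\log^3L\rceil$ and $t=2^s$.

**One reduction step.** Suppose the current dimension is $2^{\ell-1}$, where $(16s)^2\le\ell\le2L$. The vectors of (F1) satisfy $\mathbb E_u|\langle v_u,z\rangle|\ge\gamma|z|$. The Paley–Zygmund inequality gives
$$
\mathbb P_u\big(|\langle v_u,z\rangle|\ge\gamma|z|/2\big)\ge\gamma^2/4. \tag{10}
$$

Choose a prime $b\in[\sqrt\ell/2,\sqrt\ell]$, so that $b\ge8s$. Identify $\mathbb F_b^2$ with a subset of $\{1,\dots,\ell+b\}$. Let $I_1,\dots,I_t$ be the graphs of $t$ distinct polynomials of degree less than $s$ over $\mathbb F_b$. Each has $b$ elements, and two of them share fewer than $s$ elements.

For uniform $y\in\{0,1\}^{\ell+b}$, let $u_j(y)\in\{0,1\}^\ell$ be its restriction to the complement of $I_j$. A seed is a pair $(j,w)$ with $1\le j\le t$ and $w\in\{0,1\}^{I_j}$. Consider the quadratic form
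$$
|P_{j,w}z|^2=\frac1t\sum_{l<j}\mathbb E\big[\langle v_{u_l(y)},z\rangle^2\ \big|\ y|_{I_j}=w\big]. \tag{11}
$$
The conditioning fixes at least $b-s$ bits of each $u_l(y)$ with $l<j$. Thus (11) is a sum of at most $2^{\ell-b+2s}$ squares of explicit linear forms. These forms, padded with zeros, are the rows of $P_{j,w}$. There are $2^{b+s}$ seeds, and (F1) gives $\mathbb E_{j,w}|P_{j,w}z|^2\le|z|^2$.

We claim that this list is $(1,\gamma^3/(16t),L^{-2})$-separating. Fix a set $T$ and a probability $p$ on it. With $\vartheta$ uniform in $[0,1]$, define
$$
Z_l(x)=\big\lfloor2\gamma^{-1}\langle v_{u_l(y)},x\rangle+\vartheta\big\rfloor.
$$
Let $X\sim p$, with $X,y,\vartheta$ independent. The chain rule for Shannon entropy gives
$$
\sum_{j\le t}\mathrm H\big(Z_j(X)\mid Z_{<j}(X),y,\vartheta\big)\le\mathrm H(X)\le\log(2k).
$$
Predict $Z_j(X)$ by its most likely value given $(Z_{<j}(X),y,\vartheta)$. Every probability vector $(a_z)$ satisfies $1-\max_z a_z\le-\log\max_z a_z\le\mathrm H(a)$. The error probability, averaged over $j$, is therefore at most $\log(2k)/t$.

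Let $T_{j,w}$ contain the points $x$ on which the $j$-th predictor errs with probability at most $\gamma^2/16$, given $y|_{I_j}=w$. Markov's inequality gives
$$
\mathbb E_{j,w}\,p(T\setminus T_{j,w})\le\frac{16\log(2k)}{\gamma^2t}\le L^{-2}.
$$

Take $x,x'\in T_{j,w}$ with $|x-x'|\ge1$, and condition on $y|_{I_j}=w$. The index $u_j(y)$ is still uniform. By (10), $Z_j(x)\ne Z_j(x')$ with probability at least $\gamma^2/4$. When this happens and both predictions are correct, we must have $Z_{<j}(x)\ne Z_{<j}(x')$.

For real $a,a'$ we have $\mathbb P_\vartheta(\lfloor a+\vartheta\rfloor\ne\lfloor a'+\vartheta\rfloor)\le|a-a'|$. A union bound and Cauchy–Schwarz now give
$$
\frac{\gamma^2}8\le\frac2\gamma\sum_{l<j}\mathbb E\big[|\langle v_{u_l(y)},x-x'\rangle|\ \big|\ y|_{I_j}=w\big]\le\frac{2t}\gamma|P_{j,w}(x-x')|.
$$
The claim follows from (8). By linearity it holds at every scale.

**Iteration.** Pad $d$ to a power of two and repeat the step, with independent seeds, until $\ell<(16s)^2$. Each step replaces $\ell$ by
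$$
\ell'=\ell-b+2s+1\le\ell-\sqrt\ell/4,
$$
so there are $O(\sqrt L)$ steps. A step uses $b+s=(\ell-\ell')+3s+1$ seed bits. The sum telescopes to at most $\log_2d+O(s\sqrt L)$ bits.

Separating families compose: apply the second guarantee to the image of $T$, and retain a point if it survives both steps. The errors add. The composed list is thus $(r,r/B_1,1/100)$-separating for every $r$, with $B_1=e^{O(s\sqrt L)}$. It has $de^{O(s\sqrt L)}$ members and output dimension $e^{O(s^2)}$. The second-moment bound is preserved.

**Reducing the error.** The number of seeds is a power of two. Duplicate them if necessary to make it a square, and identify them with the vertices of the graph in (F3). A new seed is a stationary walk $\sigma_1,\dots,\sigma_h$ with $h=\lceil4\log_2B\rceil$. Its map stacks the $h$ corresponding maps and divides by $\sqrt h$.

Given the walk, draw the retained sets $T_1,\dots,T_h$ independently from their conditional laws. Keep the points that belong to more than half of them. Two kept points lie in a common $T_i$. If they are at distance at least $r$, their images are at distance at least $r/(B_1\sqrt h)\ge r/B$.

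Fix $x$, and let $f(\sigma)$ be the probability of discarding it given the old seed $\sigma$. Then $\mathbb Ef\le1/100$. Let $W$ be the transition matrix and $F=\operatorname{diag}(f)$. Splitting off the projection onto constants gives $\|F^{1/2}W^aF^{1/2}\|_{\rm op}\le1/50$ for all $a\ge1$. Consequently
$$
\mathbb E\prod_{i\in I}f(\sigma_i)\le50^{-|I|}\qquad\text{for every }I\subseteq\{1,\dots,h\}.
$$
So $x$ is discarded with probability at most $2^h50^{-h/2}\le2^{-h}\le B^{-4}$.

The number of seeds is $de^{O(s\sqrt L+h)}\le dB^{O(1)}$. The output dimension is $he^{O(s^2)}\le e^\lambda$. Stationarity preserves the second-moment bound. ∎

### A.2 Proof of Proposition 3

We first treat a single difference vector. The use of small integers and primes follows the idea of Ajtai et al. (1990).

**Lemma 8.** There is an explicit list $\Xi$ of vectors in $\mathbb R^n$ of norm at most $q$, whose length is a power of two and is $2^{O(\tau\lambda)}$, such that
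$$
\mathbb P_{\xi\in\Xi}\big(\|\langle\xi,z\rangle\|_{\mathbb T}\le2/q\big)\le16/q\qquad\text{for }1\le|z|\le R^2.
$$

*Proof.* Let $U$ be the least power of two exceeding $2\log_2(3\sqrt nR^3)$. Let $A$ be the least power of two exceeding twice the $U$-th prime. Both are $e^{O(\lambda)}$. Independently choose $v$ from (F2), a prime $\mathsf p$ among the first $U$ primes, and $a\in\{0,\dots,A-1\}$. Put $\xi_0=2av/\mathsf p$.

Suppose $1\le|z|\le R^3$. By Paley–Zygmund, $x=2\langle v,z\rangle$ satisfies $|x|\ge1$ with probability at least $3/16$. In that case an integer nearest to $x$ is nonzero and has at most $U/2$ prime factors. For any other prime we have $\|x/\mathsf p\|_{\mathbb T}\ge1/(2\mathsf p)$, and summing a geometric series gives
$$
|\mathbb E_ae^{2\pi iax/\mathsf p}|\le\mathsf p/A\le1/2.
$$
Hence $|\mathbb Ee^{2\pi i\langle\xi_0,z\rangle}|\le61/64$.

Let $\xi$ be the sum of $15\tau$ independent copies of $\xi_0$, and let $\Xi$ list all outcomes. Then $|\xi|\le q$, and $|\mathbb Ee^{2\pi i\langle\xi,z\rangle}|\le1/q$ for $1\le|z|\le R^3$.

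The Fejér kernel $\sum_{|j|<q/4}(1-4|j|/q)e^{2\pi ij\theta}$ is nonnegative, and it is at least $q/\pi^2$ when $\|\theta\|_{\mathbb T}\le2/q$. For $1\le|z|\le R^2$, its expectation at $\theta=\langle\xi,z\rangle$ is at most $5/4$. Markov's inequality finishes the proof. ∎

**Construction.** Put $Q=q^\tau$, $G=q^{100}$ and $\rho=1/(2q^2)$. Index the tuples $(\xi_1,\dots,\xi_\tau)\in\Xi^\tau$ by $u\in\{0,1\}^\ell$, where now $\ell=O(\tau^2\lambda)$. Define a symbol with $Q$ possible values:
$$
Z(u,x)=\big(\lfloor q\langle\xi_i,x\rangle/\rho\rfloor\bmod q\big)_{i\le\tau}.
$$
Since $16^\tau=q^4$, Lemma 8 gives
$$
\mathbb P_u\big(Z(u,x)=Z(u,x')\big)\le q^4/Q\qquad\text{for }\rho\le|x-x'|\le R. \tag{12}
$$

Let $t$ be the least integer with $(Q/G)^t\ge2kq^{50}$. Then $t=O(L/\tau^2)$ and $Q^t\le ke^{O(L/\tau)}$.

Take a universe made of $\ell$ blocks, each with $2\ell\tau^2$ elements. We choose sets $S_1,\dots,S_t$, each containing one element of every block, such that
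$$
\sum_{l<j}2^{|S_l\cap S_j|}\le(j-1)(1+\tau^{-2}). \tag{13}
$$
For uniformly chosen $S_j$, each summand has expectation $(1+1/(2\ell\tau^2))^\ell\le1+\tau^{-2}$. Fixing its elements one at a time by conditional expectations yields (13) explicitly. This is the weak design of Raz, Reingold and Vadhan (2002).

The first part of the seed is a binary string $y$ indexed by the universe. For each $j$, the index $y|_{S_j}$ selects a tuple $(\xi_i)$, and the vectors $\xi_i/\rho$ become rows of $\Psi_\sigma$. Write $Z_j(x)=Z(y|_{S_j},x)$.

The second part of the seed selects $t'$ further rows independently from $\Xi$. With $\Lambda=Qq^{50}(2G)^t$, take the least $t'$ such that
$$
3^{\tau t}\,t\Lambda\,(16/q)^{t'}\le q^{-50}. \tag{14}
$$
Then $t'=O(L/\tau^2)$, and $n'=\tau t+t'$ satisfies the stated bounds. The seed length is
$$
O(\tau^6\lambda^2+\lambda L/\tau)=O(L^{0.88}).
$$

**The first rows leave few candidate balls.** Fix a set $T$ of diameter at most $R$ and a probability $p$ on it. We verify (8). Let
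$$
M_j(x)=p\{x':Z_{\le j}(x')=Z_{\le j}(x)\},\qquad M_0(x)=1.
$$
Say that $j$ is *heavy* for $x$ if $M_j(x)>(G/Q)M_{j-1}(x)$.

Discard the points with $p(x)\le(G/Q)^t$, whose total mass is at most $q^{-50}$. Every remaining point has a heavy index, since $M_t(x)\ge p(x)$.

For each $j$, call two points equivalent if their symbols $Z_{<j}$ agree for every modification of $y$ inside $S_j$. Let $C_j(x)$ be the class of $x$. This partition does not depend on $y|_{S_j}$. By (13), it has at most $Q^{(j-1)(1+\tau^{-2})}=(2Q)^{j-1}$ classes.

Let $N_j(x)=\{x'\in C_j(x):|x'-x|<\rho\}$. Discard $x$ if, for some $j$, either

- (a) $p(C_j(x))<q^{-50}(2Q)^{-(j-1)}$, or
- (b) $j$ is heavy for $x$ and $p(N_j(x))<p(C_j(x))/Q$.

For each $j$, rule (a) removes mass at most $q^{-50}$.

To bound rule (b), fix $y$ outside $S_j$ and a class $C$ of positive mass. Let $p'$ be the restriction of $p/p(C)$ to the points of $C$ with $p(N_j(x))<p(C)/Q$. It does not depend on $u=y|_{S_j}$. Splitting pairs according to whether their distance is less than $\rho$, and using (12), we obtain
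$$
\mathbb E_u\sum_zp'\{x:Z(u,x)=z\}^2\le\frac{1+q^4}Q.
$$
For each $u$, all points of $C$ share the prefix $Z_{<j}$. At most $Q/G$ values of the next symbol can therefore make $j$ heavy. By Cauchy–Schwarz, rule (b) removes an expected fraction at most
$$
\sqrt{(1+q^4)/G}\le q^{-47}
$$
of the mass of $C$.

Now let $x$ survive, and let $j$ be its first heavy index. Then $M_{j-1}(x)\le(G/Q)^{j-1}$. Since neither rule applies,
$$
p(N_j(x))\ge Q^{-1}q^{-50}(2Q)^{-(j-1)}\ge M_{j-1}(x)/\Lambda.
$$
Consider the survivors with a given first heavy index $j$ and a given prefix $Z_{<j}$. Choose a maximal $2\rho$-separated subset of them. Its sets $N_j(x)$ are disjoint and have that same prefix, so the subset has at most $\Lambda$ elements. Summing over $j$, the survivors with any given word $Z_{\le t}$ are covered by $t\Lambda$ balls of radius $2\rho$ centred in $T$.

**The last rows separate the candidates.** Fix $y$ and a survivor $x$. Suppose another survivor $x'$ is within $1/q$ of $x$ modulo one in each of the first $\tau t$ rows. Then each coordinate of its word differs from that of $x$ by at most one modulo $q$. All such $x'$ lie in at most $3^{\tau t}t\Lambda$ balls of radius $2\rho$, chosen independently of the last rows.

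Discard $x$ if the centre $c$ of one of these balls satisfies $|x-c|\ge1$ and $\|\langle\xi,x-c\rangle\|_{\mathbb T}\le2/q$ for all of the last $t'$ rows $\xi$. By Lemma 8 and (14), this has probability at most $q^{-50}$.

Suppose two remaining points had $|x-x'|\ge2$ and $\|\Psi_\sigma(x-x')\|_{\mathbb T}<1/q$. Since $2\rho|\xi|\le1/q$, the centre of the ball containing $x'$ would have caused $x$ to be discarded. So item 2 of Definition 1 holds. The expected discarded mass is at most
$$
2q^{-50}+t(q^{-50}+q^{-47})\le q^{-45}.\qquad\blacksquare
$$

### A.3 Proof of Proposition 4

Let $\Phi_0$ be the feature map of $\Omega_0$. The number of frequencies contributed by each seed is
$$
M=(2n+1)(384q\tau+1)^{n'}\le k\exp\big(O(L^{6/7}\log L)\big). \tag{15}
$$
We first prove an approximation statement.

**Claim.** Let $g$ be $1$-smooth, and let $T$ have at most $2k$ points and diameter at most $q^{-7}R$. There is $h=\operatorname{Re}c^\top\Phi_0$ such that
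$$
\|c\|_2\le\sqrt{2M},\qquad \|h\|_{\rm BL}\le q^{14},\qquad \|(h-g)|_T\|_{\rm BL}\le1/q.
$$

**A localized kernel.** The function
$$
f_0(\theta)=\left(\frac{\sin((8q+1)\pi\theta)}{(8q+1)\sin(\pi\theta)}\right)^{24\tau}
$$
is a trigonometric polynomial of degree $\Delta=96q\tau$. It satisfies $f_0^2\le q^{-48}$ when $\|\theta\|_{\mathbb T}>1/(8q)$. Since $f_0(0)=1$, Cauchy–Schwarz on its coefficients gives $\int_0^1f_0^2\ge(2\Delta+1)^{-1}\ge q^{-2}$.

Let $f=f_0/\|f_0\|_{L^2}$. For $x\in\mathbb R^n$, define a function on $(\mathbb R/\mathbb Z)^{n'}$ by
$$
\varphi_x(\theta)=\prod_{i\le n'}f\big(\theta_i-q^7(\Psi_\sigma x)_i\big).
$$
Then $\varphi_x^2$ is a probability density. It puts mass at most $n'q^{-46}\le q^{-45}$ at distance more than $1/(8q)$ from $q^7\Psi_\sigma x$. By Parseval's identity, its square root has derivative in $x$, along any unit vector $z$, bounded by
$$
\|\partial_z\varphi_x\|_{L^2}\le2\pi\Delta\,q^7\|\Psi_\sigma z\|_1\le q^{12}. \tag{16}
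$$

**The approximant.** Apply Proposition 3 to $q^7T$, and let $T'\subseteq T$ be the corresponding retained set. For $\theta$ in the torus, let $a(\theta)\in T'$ minimize $\|\theta-q^7\Psi_\sigma a\|_{\mathbb T}$. Break ties in a fixed order, and set $a(\theta)=0$ if $T'$ is empty. Define
$$
g_a(x)=g(a)+\sum_{l\le n}\partial_lg(a)\sin(x_l-a_l),\qquad h_\sigma(x)=\int\varphi_x(\theta)^2g_{a(\theta)}(x)\,d\theta.
$$

We can write $g_{a(\theta)}(x)=\sum_\zeta H_\zeta(\theta)e^{i\langle\zeta,x\rangle}$, with $\zeta\in\{0,\pm e_l\}$ and $\sum_\zeta|H_\zeta|^2\le2$. Integration against $\varphi_x^2$ convolves each $H_\zeta$ with a probability density of degree $2\Delta$ in each variable.

Thus $h_\sigma$ uses only the $M$ frequencies of seed $\sigma$ in $\Omega_0$. By Parseval's identity, its squared coefficients sum to at most $2$. Let $h$ be its expectation over $\sigma$ and $T'$. Convexity, the normalization in (1), and (5) give $\|c\|_2\le\sqrt{2M}$.

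**The error.** The functions $g_a$ and $g$ have the same value and gradient at $a$. Their gradients and Hessians have norm at most one. Hence
$$
|g_a(x)-g(x)|\le\min(|x-a|^2,3\sqrt n),\qquad |\nabla(g_a-g)(x)|\le2\min(|x-a|,1).
$$
Put $E_\sigma=h_\sigma-g=\int\varphi_x^2\,(g_{a(\theta)}-g)\,d\theta$. Differentiating and using (16), we get
$$
|\nabla E_\sigma(x)|\le2q^{12}\Big(\int\varphi_x^2\,|g_{a(\theta)}(x)-g(x)|^2d\theta\Big)^{1/2}+\int\varphi_x^2\,|\nabla(g_{a(\theta)}-g)(x)|\,d\theta. \tag{17}
$$
In particular $\|E_\sigma\|_{\rm BL}\le q^{13}$, so $\|h\|_{\rm BL}\le q^{14}$.

Suppose $x_0\in T'$ and $|x-x_0|\le q^{-12}$. Outside a set of $\varphi_x^2$-mass $q^{-45}$, the point $\theta$ is within $1/(4q)$ of $q^7\Psi_\sigma x_0$. The images of $a(\theta)$ and $x_0$ are then within $1/(2q)$ of each other. Separation forces $|a(\theta)-x_0|<2q^{-7}$, and so $|a(\theta)-x|\le3q^{-7}$.

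The square root in (17) is therefore at most
$$
9q^{-14}+3\sqrt n\,q^{-22}\le10q^{-14}.
$$
It follows that $|E_\sigma(x)|\le10q^{-14}$ and $|\nabla E_\sigma(x)|\le21q^{-2}$.

Each $x_0\in T$ is discarded with probability at most $q^{-45}$. After averaging, we have
$$
|h-g|\le11q^{-14},\qquad |\nabla(h-g)|\le22q^{-2}
$$
at all points within $q^{-12}$ of $T$. For two points of $T$ at distance at most $q^{-12}$, use the gradient bound along their segment. For other pairs, use the uniform bound. In both cases the difference quotient is at most $22q^{-2}\le1/q$. This proves the claim.

**Rescaling.** Let $g$ be $r$-smooth. Apply the claim to $x\mapsto g(rx)/r$ and to $T=r^{-1}\operatorname{supp}\mu$, whose diameter is at most $2^{J+1}\sqrt D\le q^{-7}R$. Put $\tilde h(x)=rh(x/r)$.

This function uses the frequencies of $\Omega_1$. It has $\|\tilde h\|_{\rm BL}\le q^{14}\le\Gamma_0$. By (5) and (15), its coefficient norm is at most $\sqrt{2M(J+1)}\le\Gamma_0\sqrt k$. Thus $\int\tilde h\,d\mu\le\Gamma_0\|\mathcal A_1\mu\|_\star$.

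On $\operatorname{supp}\mu$, the function $g-\tilde h$ is bounded by $r/q$ and is $(1/q)$-Lipschitz. Its integral is at most $q^{-1}\|\mu\|_{[r]}$. ∎

### A.4 Proof of Theorem 5

**Size and frequencies.** Propositions 2 and 3 and (15) give
$$
m\le D(J+1)M\exp(O(L^{0.88}))\le kd\,\Gamma.
$$
The second-moment bound implies $\|P_\sigma\|_{\rm op}\le\sqrt D$. Elements of $\Omega_0$ have norm at most $q^{13}$. Every frequency of $\Omega$ therefore has norm at most $\sqrt D\,2^Jq^{13}\le\Gamma\sqrt d/\eta$. All lists in (9) are explicit.

Write $P_\sigma\nu$ for the image measure of $\nu$ under $P_\sigma$. If each $h_\sigma$ has $\|h_\sigma\|_{\rm BL}\le1$, then so does $\mathbb E_\sigma\,h_\sigma\circ P_\sigma$, because $\mathbb E|P_\sigma z|\le|z|$. Together with (5), this gives
$$
\mathbb E_\sigma\|\mathcal A_1(P_\sigma\nu)\|_\star\le\|\mathcal A\nu\|_\star. \tag{18}
$$

**Step 1: the reduced space.** Let $\mu$ be as in Proposition 4, and let $\|g\|_{\rm BL}\le1$. Let $g^r$ be the convolution of $g$ with $\mathcal N(0,r^2I_n)$. Then
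$$
|g^r-g|\le r\sqrt n,\qquad |g^r-g^{2r}|\le r\sqrt n,\qquad |\nabla g^r|\le1,\qquad \|\nabla^2g^r\|_{\rm op}\le1/r.
$$
So $g^1$ is $1$-smooth, and $(g^r-g^{2r})/(2\sqrt n)$ is $r$-smooth. Telescope over $r=2^{-1},\dots,2^{-J}$ and apply Proposition 4 to each term. Taking the supremum over $g$ gives
$$
\|\mu\|_{\rm BL}\le2\sqrt n(J+1)\big(\Gamma_0\|\mathcal A_1\mu\|_\star+q^{-1}\|\mu\|_{\rm BL}\big)+2^{-J}\sqrt n\,\|\mu\|_{\rm TV}.
$$
Since $J\le e^{2\lambda}$, we have $2\sqrt n(J+1)\le q/2$. Hence
$$
\|\mu\|_{\rm BL}\le q\Gamma_0\|\mathcal A_1\mu\|_\star+\frac{2\sqrt n\,\eta}{\Gamma_0}\|\mu\|_{\rm TV}. \tag{19}
$$

**Step 2: proof of item 1.** The first inequality is (4). For the second, let $T$ be a maximal $(\eta/\Gamma)$-separated subset of $\operatorname{supp}\nu$. Move each atom to a nearest point of $T$. The resulting measure $\nu'$ satisfies
$$
\|\nu-\nu'\|_{\rm BL}\le(\eta/\Gamma)\|\nu\|_{\rm TV},\qquad \|\nu'\|_{\rm TV}\le\|\nu\|_{\rm TV}.
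$$

Apply Proposition 2 to $T$ at each scale $2^j\eta/\Gamma\le2$, $j\ge0$. There are at most $B$ such scales. Draw the retained sets independently given $\sigma$, and let $T'$ be their intersection. Each point is discarded with probability at most $B^{-3}$, and
$$
|P_\sigma(x-x')|\ge|x-x'|/(2B)\qquad\text{for all }x,x'\in T'.
$$

Choose $g$ with $\|g\|_{\rm BL}\le1$ and $\int g\,d\nu'=\|\nu'\|_{\rm BL}$. By Lipschitz extension, there is a function $\tilde g$ on $\mathbb R^n$, bounded by one and $2B$-Lipschitz, such that $\tilde g\circ P_\sigma=g$ on $T'$.

The random function $E=g-\tilde g\circ P_\sigma$ vanishes on $T'$. For $x,x'\in T$, Cauchy–Schwarz and the second-moment bound give
$$
\mathbb E|E(x)|\le2B^{-3},\qquad \mathbb E|E(x)-E(x')|\le\sqrt{2B^{-3}}\,(1+2B)\,|x-x'|.
$$
So the mean of $E$ has BL norm at most $1/2$ on $T$. It follows that
$$
\|\nu'\|_{\rm BL}\le2\,\mathbb E\int\tilde g\,d(P_\sigma\nu')\le4B\,\mathbb E_\sigma\|P_\sigma\nu'\|_{\rm BL}.
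$$
By (18), (19) and (7), the right side is at most $\Gamma_0^2\|\mathcal A\nu'\|_\star+(\eta/2)\|\nu\|_{\rm TV}$. Replacing $\nu'$ by $\nu$ and using (4) costs at most $(\Gamma_0^2+1)(\eta/\Gamma)\|\nu\|_{\rm TV}$. We conclude that
$$
\|\nu\|_{\rm BL}\le\Gamma_0^2\|\mathcal A\nu\|_\star+\eta\|\nu\|_{\rm TV}. \tag{20}
$$

**Step 3: the total size of the dipoles.** Decompose $\nu=\pi-\pi'$ as in (6). Set
$$
z_i=x_i'-x_i,\qquad w_i=\eta(\alpha_i-\beta_i)+\beta_i|z_i|.
$$
We show that
$$
\sum_iw_i\le\Gamma_0^2\|\mathcal A\nu\|_\star. \tag{21}
$$

Apply Proposition 2 at scale $\eta$ to the points of (6). Call $i$ *good* if both $x_i$ and $x_i'$ are retained and $|P_\sigma z_i|\ge|z_i|/B$. When $z_i\neq0$, the last condition fails with probability at most $2B^{-4}$, by Proposition 2 applied to $\{0,z_i\}$ at scale $|z_i|$. Thus $\mathbb P(i\text{ is bad})\le4B^{-4}$.

Choose $r=2^{-j}$ in $(\eta/(4B),\eta/(2B)]$. Then $0\le j\le J$. Define
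$$
\tilde w_i=r(\alpha_i-\beta_i)+\beta_i\min(r,|P_\sigma z_i|).
$$
The image of the $i$-th dipole has $[r]$-norm at most $2\tilde w_i$. Moreover,
$$
\tilde w_i\ge\frac{w_i}{4B}\ \text{ if $i$ is good},\qquad \mathbb E\big[\tilde w_i\mathbf 1_{i\text{ bad}}\big]\le2B^{-2}w_i, \tag{22}
$$
where the second bound follows from Cauchy–Schwarz.

For a unit vector $v$, let
$$
\psi_v(x)=c_0(1-|x|^2)_+^3\,(1-\langle v,x\rangle).
$$
This function is $1$-smooth for a small absolute constant $c_0>0$. For $a\ge0$ it satisfies $\psi_v(0)-\psi_v(av)\ge c_0\min(1,a)$. Let $v_i$ be the direction of $P_\sigma z_i$, chosen arbitrarily if this vector vanishes, and put
$$
g(x)=\sum_{i\text{ good}}\varsigma_i\,r\,\psi_{v_i}\Big(\frac{x-P_\sigma x_i}r\Big).
$$

Images of points from different good dipoles are at least $2r$ apart. Hence $g$ is $r$-smooth, and each good dipole meets only its own summand. A good dipole contributes at least $c_0\tilde w_i$ to $\int g\,d(P_\sigma\nu)$. A bad dipole contributes at least $-2\tilde w_i$.

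Since $\|P_\sigma\nu\|_{[r]}\le2\sum_i\tilde w_i$, Proposition 4 gives
$$
\Gamma_0\|\mathcal A_1(P_\sigma\nu)\|_\star\ge\frac{c_0}2\sum_{i\text{ good}}\tilde w_i-3\sum_{i\text{ bad}}\tilde w_i.
$$
Take expectations and use (18) and (22):
$$
\Gamma_0\|\mathcal A\nu\|_\star\ge\Big(\frac{c_0}{16B}-\frac6{B^2}\Big)\sum_iw_i.
$$
By (7), this proves (21).

**Step 4: proof of item 2.** Let $\nu_0=\sum_i\varsigma_i(\alpha_i-\beta_i)\delta_{x_i}$. Then
$$
\|\nu-\nu_0\|_{\rm BL}+\eta\|\nu_0\|_{\rm TV}\le\sum_iw_i.
$$
Apply (20) to $\nu_0$, and then use (4) and (21):
$$
\|\nu\|_{\rm BL}\le\Gamma_0^2\|\mathcal A\nu\|_\star+(\Gamma_0^2+1)\sum_iw_i\le3\Gamma_0^4\|\mathcal A\nu\|_\star\le\Gamma\|\mathcal A\nu\|_\star.
$$
The Euclidean bound follows from (4). ∎

## References

M. Ajtai, H. Iwaniec, J. Komlós, J. Pintz and E. Szemerédi. Construction of a thin set with small Fourier coefficients. *Bulletin of the London Mathematical Society*, 1990.

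N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 1986.

A. Backurs, P. Indyk, I. Razenshteyn and D. Woodruff. Nearly-optimal bounds for sparse recovery in generic norms, with applications to $k$-median sketching. *SODA*, 2016.

A. Belhadji and R. Gribonval. Revisiting RIP guarantees for sketching operators on mixture models. *Journal of Machine Learning Research*, 25, 2024. arXiv:2312.05573.

R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

M. Cheraghchi and P. Indyk. Nearly optimal deterministic algorithm for sparse Walsh–Hadamard transform. *ACM Transactions on Algorithms*, 2017.

T. Dao, C. De Sa and C. Ré. Gaussian quadrature for kernel features. *NeurIPS*, 2017.

O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences*, 1981.

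R. Gribonval, G. Blanchard, N. Keriven and Y. Traonmilin. Compressive statistical learning with random feature moments. *Mathematical Statistics and Learning*, 2021a. arXiv:1706.07180.

R. Gribonval, G. Blanchard, N. Keriven and Y. Traonmilin. Statistical learning guarantees for compressive clustering and compressive mixture modeling. *Mathematical Statistics and Learning*, 2021b. arXiv:2004.08085.

V. Guruswami, J. Lee and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. *Combinatorica*, 2010. arXiv:0709.0887.

Q. Huang and S. Kakade. Super-resolution off the grid. *NeurIPS*, 2015.

P. Indyk and E. Price. K-median clustering, model-based compressive sensing, and sparse recovery for earth mover distance. *STOC*, 2011.

M. Iwen. Combinatorial sublinear-time Fourier algorithms. *Foundations of Computational Mathematics*, 2010.

N. Keriven, N. Tremblay, Y. Traonmilin and R. Gribonval. Compressive k-means. *ICASSP*, 2017.

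C. Kümmerle and D. Mixon. Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475, 2026.

N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 1994.

C. Poon, N. Keriven and G. Peyré. The geometry of off-the-grid compressed sensing. *Foundations of Computational Mathematics*, 2023.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

R. Raz, O. Reingold and S. Vadhan. Extracting all the randomness and reducing the error in Trevisan's extractors. *Journal of Computer and System Sciences*, 2002.

A. Ta-Shma, C. Umans and D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 2007.

L. Trevisan. Extractors and pseudorandom generators. *Journal of the ACM*, 2001.
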